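\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\,\triangle\,}
\allowdisplaybreaks

\begin{document}

\title{Near-Optimal Sampled Group Testing at Fixed Relative Error on Every Connection Graph with Independent Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace*{-1.5cm}

\begin{abstract}
We study the graph infection spread model of Arasli and Ulukus, in which the infected set is the cluster of a patient zero in a random connection graph on $n$ individuals. We allow arbitrary edge probabilities and assume only that the edges are independent. We show that the cost of approximate recovery is governed by pairwise statistics. Let $\mu$ be the expected number of infections. Suppose that some adaptive algorithm makes $\epsilon\mu$ false classifications with $T$ tests, both in expectation. Then a sampled algorithm makes at most $120\epsilon\mu$ false classifications with $O(\epsilon^{-1}(T+1)\log(2n/\mu))$ tests, again in expectation. This algorithm tests a uniformly random sample, and every other individual either copies the status of one sampled individual or is declared uninfected. For fixed $\epsilon$, this characterizes the optimal number of tests up to a logarithmic factor, and up to a constant factor when $\mu=\Theta(n)$, allowing a constant factor in the error. We also give a non-adaptive version with polylogarithmic loss, and we determine the entropy of the infected set up to an $O(\log^2n)$ factor and an additive constant. The converse rests on an inequality for cuts in bond percolation. With dependent edges, sampled algorithms can need exponentially more tests than the optimum.
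\end{abstract}

\section{Introduction}
In group testing, samples from several individuals are pooled, and a test reports whether the pool contains an infected individual \cite{dorfman}. The pools may be fixed in advance (non-adaptive testing) or chosen from earlier results (adaptive testing). For independent infections the problem is well understood \cite{survey,prior}. Large savings are possible when the disease is rare, and a linear number of tests is needed when a constant fraction of the population is infected.

Contagious diseases produce correlated infections, and several models have been proposed to exploit this. Reference \cite{community} considers disjoint families, and \cite{ahn} considers one round of spread in a stochastic block model. Reference \cite{gonen} allows an arbitrary family of possible infected sets, and \cite{graphaware} considers infected sets that form few connected components of a contact graph. For an arbitrary prior with entropy $H$ and $\mu$ expected infections, \cite{hypergraph} achieves exact recovery with $O(H+\mu)$ adaptive tests. This bound is linear in the population size $n$ when the infection rate is constant.

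Our starting point is the model of Arasli and Ulukus \cite{arasli}. A random connection graph is realized, and a random patient zero infects its whole cluster. They propose \emph{two-step sampled group testing algorithms}, which identify the status of a few representatives and copy the results to everyone else. They observe that very few tests can suffice even at high infection rates. Their analysis assumes that the possible partitions into clusters are nested. Independent edges, the basic case of their model, generally violate this assumption, and they treat that case by exhaustive search on an example with 20 individuals.

The closest later work is \cite{faulty}, which also tests representatives and obtains bounds for cycles, trees, grids, regular graphs and block models. There, each cluster is infected independently, and lower bounds follow by revealing the clusters and counting them. With a single patient zero this argument gives at most $\log_2 n$, since only one cluster remains to be named. The difficulty lies in the shape of the infected cluster.

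We ask two questions about an arbitrary connection graph with independent edges. How many tests are needed for a given number of false classifications? How much is lost by copying from representatives, instead of using all test results jointly?

Our main contribution is an inequality that addresses both. Let the distance between two individuals be the probability that their infection statuses differ, and add a dummy individual who is never infected. Take any set $A$ of individuals and any algorithm. Theorem~\ref{thm:main} bounds the sum of the nearest-neighbor distances in $A$ by
\begin{align*}
60\,(\text{expected tests}+\text{expected false classifications in }A+1).
\end{align*}
Thus, if the members of $A$ can be classified with few tests by any method, then most of them can be classified by copying. For independent edges, this has the following consequences.
\begin{itemize}
\item Uniform sampling followed by nearest-neighbor copying competes with every adaptive algorithm (Theorem~\ref{thm:sample}). At relative error $\epsilon$, the optimal number of tests is described by an \emph{effective number of infections} $\mu_\epsilon$, up to a factor $O(\epsilon^{-1}\log(2n/\mu))$ and a constant factor in $\epsilon$ (Theorem~\ref{thm:tests}).
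\item Pairwise distances determine the rate--distortion function of the infected set, up to an $O(\log^2n)$ factor, an additive constant and a constant factor in the distortion (Theorem~\ref{thm:rate}).
\item When $\epsilon n$ false classifications are allowed, individual tests on a fixed set of representatives are optimal, up to a factor $O(1/\epsilon)$ and a constant factor in $\epsilon$ (Theorem~\ref{thm:high}). This identifies the graphs on which few tests suffice at constant infection rates.
\item At any infection rate and fixed relative error, a non-adaptive sampled algorithm is within a polylogarithmic factor of the worst-case number of tests of any adaptive algorithm, again with a constant factor in the error (Theorem~\ref{thm:nonadaptive}).
\end{itemize}
We have not optimized the constants, and we make no optimality claim for zero-error testing.

For an arbitrary prior, the covering argument of \cite{benedek} already shows that random individual tests carry enough information at high infection rates. Its decoder searches through exponentially many candidates, and it does not indicate how many tests a given graph requires. The sufficiency of copying is special to independent edges. It is related in spirit to the result of Gladkov and Zimin \cite{gz} that independent edges cannot imitate a hyperedge. Our proof uses the van den Berg--Kesten inequality \cite{bk} and a bound on the expected minimum cut (Lemma~\ref{lem:cut}). That bound combines Marton's entropy coupling \cite{marton} with cluster exploration. Related couplings and entropy estimates appear in \cite{vanneuville,dewan}, and conjectures about the same cut variable appear in \cite{gladkov}.

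\section{System Model}
There are $n\geq2$ individuals, indexed by $[n]$. The \emph{random connection graph} is undirected. The edge between $u$ and $v$ is present, or \emph{open}, with a known probability $C_{uv}\in[0,1]$, and is \emph{closed} otherwise. Except in the last example of Section~\ref{sec:example}, the edges are independent. A \emph{cluster} is a connected component of open edges. We write $u\leftrightarrow v$ when $u$ and $v$ are in the same cluster.

Patient zero $Z$ is uniform on $[n]$ and independent of the graph. The \emph{infected set} $S$ is the cluster of $Z$. We write $U_v=\one\{v\in S\}$ and $\mu=\E|S|\geq1$. Logarithms and information quantities are in base 2, and $\ln$ is the natural logarithm.

\begin{table}[h]
\caption{Nomenclature.}
\centering
\begin{tabular}{|c|l|}
\hline
\multicolumn{2}{|c|}{\textbf{System}}\\
\hline
$S$, $U_v$ & infected set, infection status of individual $v$\\
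$\mu$ & expected number of infections\\
$d(u,v)$ & probability that $U_u\neq U_v$\\
$\mu_\epsilon$ & effective number of infections at relative error $\epsilon$\\
\hline
\multicolumn{2}{|c|}{\textbf{Algorithm}}\\
\hline
$\hat S$, $E_f$ & estimated infected set, expected false classifications\\
$T^*(D)$ & optimal expected number of tests subject to $E_f\leq D$\\
$R$, $\rho$ & set of representatives, sampling rate\\
$\Delta(\rho)$ & $E_f$ of the sampled algorithm with rate $\rho$\\
\hline
\end{tabular}
\end{table}

A test on a pool is positive if and only if the pool meets $S$. An \emph{algorithm} may be adaptive and randomized. It outputs a set $\hat S$, and its expected number of false classifications is $E_f=\E|S\sd\hat S|$. Let $T^*(D)$ be the infimum of the expected number of tests over all algorithms with $E_f\leq D$.

An \emph{estimator} is any random set $\hat S$ jointly distributed with $S$. The output of an algorithm with $T$ expected tests satisfies
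\begin{align}
I(S;\hat S)\leq T. \label{eq:info}
\end{align}
Indeed, the internal randomness of the algorithm is independent of $S$. Given this randomness, the possible result sequences form a binary prefix code, so their entropy is at most their expected length. This is the only property of tests that our converse uses.

We add a dummy individual $0$ with $U_0=0$. For $u,v\in[n]\cup\{0\}$ and $B\subseteq[n]$, define
\begin{align}
d(u,v)=\Prob(U_u\neq U_v),\qquad d(v,B)=\min_{u\in B\cup\{0\}}d(v,u).
\end{align}
In particular, $d(v,0)$ is the probability that $v$ is infected.

A \emph{sampled algorithm} with representatives $R\subseteq[n]$ first identifies $S\cap R$ without error. It then gives each $v\notin R$ the status of a nearest member of $R\cup\{0\}$, so that
\begin{align}
E_f=\sum_{v\notin R}d(v,R). \label{eq:copy}
\end{align}
This family differs from that of \cite{arasli} in three ways. The groups that share a representative need not form a possible partition into clusters. The representatives may be tested adaptively, although Section~\ref{sec:non} is non-adaptive. Finally, individuals may be declared uninfected outright. The last difference is minor, since replacing the dummy by the individual least likely to be infected costs one test and at most doubles $E_f$.

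\section{Motivating Example}\label{sec:example}
We compare four systems, each with $\mu=\Theta(n)$.

\begin{itemize}
\item \emph{One large community.} Half of the individuals are joined by edges of probability one, and the others are isolated. Testing one member of the community gives $E_f=1/2$.

\item \emph{A star.} A center is joined to each other individual with probability $1/2$. As in the first system, $\mu$ is about $n/4$ and there are about $n/2$ clusters. Here, however, all distances between distinct members of $[n]\cup\{0\}$ are at least $1/4$. A sampled algorithm therefore has $E_f\geq(n-|R|)/4$.

\item \emph{A path.} Consecutive individuals are joined with probability $1-1/n$. All edges are open with probability at least $1/e$, so $d(v,0)\geq1/e$. The statuses of $u$ and $v$ can differ only if an edge between them is closed, and they do differ if it is the only closed edge. Hence
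\begin{align}
\frac{|u-v|}{en}\leq d(u,v)\leq\frac{|u-v|}{n}. \label{eq:path}
\end{align}
Thus $m$ evenly spaced representatives give $E_f=O(n/m)$.

\item \emph{Dependent edges.} Let the individuals be the $n=2^r$ points of $\mathbb{F}_2^r$. Choose a nonzero linear functional uniformly at random, and make each of its two level sets a clique. The status $U_v$ is an affine function of $v$, so $\log n+1$ individual tests determine $S$ exactly. Yet all distances between distinct members of $[n]\cup\{0\}$ are at least $1/2$, and a sampled algorithm has $E_f\geq(n-|R|)/2$.
\end{itemize}

Copying fails in the second and fourth systems. In the fourth, a better decoder needs exponentially fewer tests. We show next that independent edges never allow such a decoder.

\section{Proposed Algorithm and Analysis}
The proposed algorithm has one parameter $\rho\in[0,1]$. It places each individual in $R$ independently with probability $\rho$. It identifies $S\cap R$, either by individual tests or by repeated halving, and then copies as in \eqref{eq:copy}. The event $v\in R$ is independent of $R\setminus\{v\}$, so the expected number of false classifications is
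\begin{align}
\Delta(\rho)=(1-\rho)\bar\Delta(\rho),\qquad\text{where}\quad\bar\Delta(\rho)=\sum_{v\in[n]}\E\,d(v,R\setminus\{v\}). \label{eq:delta}
\end{align}
The function $\Delta$ is continuous and decreases from $\Delta(0)=\mu$ to $\Delta(1)=0$. For $0\leq D\leq\mu$, let $\rho(D)$ be the solution of $\Delta(\rho)=D$.

We begin with the converse on which the remaining results rest.

\begin{theorem}\label{thm:main}
Suppose that the edges are independent. For every $A\subseteq[n]$ and every estimator $\hat S$,
\begin{align}
\sum_{a\in A}d(a,A\setminus\{a\})\leq60\Big(I(S;\hat S)+\E|(S\sd\hat S)\cap A|+1\Big). \label{eq:main}
\end{align}
More generally, let $\mathcal{E}$ be an event that is determined by $S$ and has probability $\pi>0$. Then \eqref{eq:main} holds with $d$, $I$ and $\E$ computed conditionally on $\mathcal{E}$, provided that $\log(1/\pi)$ is added inside the parentheses.
\end{theorem}

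\begin{Proof}
We prove the general statement. Put
\begin{align*}
J=I(S;\hat S\mid\mathcal{E})+\log(1/\pi),\qquad D_A=\E\big[|(S\sd\hat S)\cap A|\;\big|\;\mathcal{E}\big].
\end{align*}
For a fixed set $L\subseteq[n]$, define
\begin{align}
\Phi(L)=-\log\E\,2^{-|(S\sd L)\cap A|}, \label{eq:phi}
\end{align}
where the expectation is \emph{not} conditioned on $\mathcal{E}$. We first show that $\Phi(\hat S)$ is small on average. We then derive two properties of sets with small $\Phi$.

\emph{Step 1: the estimate has small $\Phi$.} Let $P$ be the unconditional law of $S$, and let $Q_L$ be its law given $\mathcal{E}$ and $\hat S=L$. Restricting the expectation in \eqref{eq:phi} to the support of $Q_L$ and applying Jensen's inequality gives
\begin{align*}
\Phi(L)\leq\sum_BQ_L(B)\left(\log\frac{Q_L(B)}{P(B)}+|(B\sd L)\cap A|\right).
\end{align*}
On this support, $P(B)=\pi\,\Prob(S=B\mid\mathcal{E})$. Averaging over $L$ yields
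\begin{align}
\E[\Phi(\hat S)\mid\mathcal{E}]\leq J+D_A. \label{eq:step1}
\end{align}

\emph{Step 2: a set with small $\Phi$ contains few usually isolated individuals.} For $a\in A$, let $\mathcal{B}_a$ be the event that $a$ is connected to another member of $A$, and let $\theta_a$ be its unconditional probability. Put $A_0=\{a\in A:\theta_a\leq1/4\}$. We claim that every $L$ satisfies
\begin{align}
|L\cap A_0|\leq5.2\,(\Phi(L)+1). \label{eq:step2}
\end{align}

Increasing events are said to \emph{occur disjointly} if they are guaranteed by pairwise disjoint sets of open edges. The van den Berg--Kesten inequality \cite{bk} states that, for independent edges, the probability of disjoint occurrence is at most the product of the individual probabilities.

Let $\ell=|L\cap A_0|$ and $k=|S\cap L\cap A_0|$. The set $S$ is connected. By Lemma~\ref{lem:pair} in the Appendix, $2\lfloor k/2\rfloor$ of these $k$ individuals can therefore be paired by edge-disjoint open paths. Taking one end of each path gives a set $B^*\subseteq L\cap A_0$ of size $\lfloor k/2\rfloor$ for which the events $\mathcal{B}_a$, $a\in B^*$, occur disjointly. The same holds for every subset of $B^*$, so
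\begin{align*}
2^k\leq2\cdot4^{|B^*|}=2\sum_{B\subseteq B^*}3^{|B|}\leq2\sum_{B\subseteq L\cap A_0}3^{|B|}\,\one\{\mathcal{B}_a,\ a\in B,\text{ occur disjointly}\}.
\end{align*}
Taking expectations gives $\E2^k\leq2\prod_{a\in L\cap A_0}(1+3\theta_a)\leq2(7/4)^\ell$. Since $|(S\sd L)\cap A|\geq\ell-k$, we obtain $2^{-\Phi(L)}\leq2(7/8)^\ell$. This proves \eqref{eq:step2}, because $1/\log(8/7)<5.2$.

\emph{Step 3: a set with small $\Phi$ rarely separates neighbors in a fresh graph.} Given a realization of the graph, we define a permutation $\sigma$ of $A$. In each cluster that meets $A$, take a spanning tree and a closed walk that traverses every tree edge once in each direction. Order the members of $A$ in the cluster cyclically by their first visits, and let $\sigma(a)$ be the successor of $a$. Then $\sigma(a)\neq a$ exactly when $\mathcal{B}_a$ occurs. The closed walks split into open walks from $a$ to $\sigma(a)$, $a\in A$, which together use each edge at most once in each direction. Let
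\begin{align*}
\Gamma(L)=\big|\{a\in A:\text{ exactly one of }a,\sigma(a)\text{ is in }L\}\big|,
\end{align*}
where a fixed point of $\sigma$ is never counted. We claim that every fixed $L$ satisfies
\begin{align}
\E\,\Gamma(L)\leq16\ln2\cdot\Phi(L)\leq11.1\,\Phi(L). \label{eq:step3}
\end{align}

Add two vertices $s$ and $t$. Join $s$ to each member of $A\cap L$, and join $t$ to each member of $A\setminus L$. Each new edge is open independently with probability $1/2$. If the new edges at all members of $(S\sd L)\cap A$ are closed, then no open edge leaves $S\cup\{s\}$. Hence $\Prob(s\not\leftrightarrow t)\geq2^{-\Phi(L)}$. Let $N$ be the minimum number of open edges in a cut that separates $s$ from $t$. Lemma~\ref{lem:cut} in the Appendix gives
\begin{align}
\E N\leq2\ln\frac{1}{\Prob(s\not\leftrightarrow t)}\leq2\ln2\cdot\Phi(L). \label{eq:useCut}
\end{align}

Since $\sigma$ is a permutation, exactly $\Gamma(L)/2$ individuals $a\in A$ have $a\in L$ and $\sigma(a)\notin L$. For each of them, the new edges at $a$ and $\sigma(a)$ are both open with probability $1/4$, and they then complete an open walk from $s$ to $t$. Each such walk crosses any given cut from the side of $s$ to the side of $t$. No two of the walks use the same edge in that direction. Thus $\E N\geq\E\Gamma(L)/8$, and \eqref{eq:step3} follows from \eqref{eq:useCut}.

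\emph{Step 4: combining the bounds.} From now on, $(S,\hat S)$ has its law given $\mathcal{E}$, and $d$ refers to this law. The permutation $\sigma$ is built from an independent, unconditioned realization of the graph. For $a\in A_0$ we use the dummy as a neighbor. By \eqref{eq:step2} and \eqref{eq:step1},
\begin{align}
\sum_{a\in A_0}d(a,A\setminus\{a\})\leq\E|S\cap A_0|\leq\E|\hat S\cap A_0|+D_A\leq5.2(J+D_A+1)+D_A. \label{eq:low}
\end{align}
For $a\in A\setminus A_0$ we use $\sigma(a)$, which differs from $a$ with probability greater than $1/4$. Hence $d(a,A\setminus\{a\})\leq4\,\E\,d(a,\sigma(a))$. Adding or removing one member of $A$ changes $\Gamma$ by at most 2. By the independence of $\sigma$, \eqref{eq:step3} and \eqref{eq:step1},
\begin{align}
\sum_{a\in A\setminus A_0}d(a,A\setminus\{a\})\leq4\,\E\Gamma(S)\leq4\,\E\Gamma(\hat S)+8D_A\leq44.4(J+D_A)+8D_A. \label{eq:highpart}
\end{align}
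The right sides of \eqref{eq:low} and \eqref{eq:highpart} add up to $49.6J+58.6D_A+5.2\leq60(J+D_A+1)$.
\end{Proof}

Applying Theorem~\ref{thm:main} to a random set compares the proposed algorithm with every other algorithm.

\begin{theorem}\label{thm:sample}
Suppose that the edges are independent, and that some algorithm achieves $E_f\leq D$ with $T$ expected tests. Then, for every $\rho\in(0,1]$,
\begin{align}
\Delta(\rho)\leq60\left(D+\frac{T+1}{\rho}\right). \label{eq:compete}
\end{align}
In particular, if $D>0$, the proposed algorithm with $\rho=\min\{1,(T+1)/D\}$ has $E_f\leq120D$. With repeated halving, its expected number of tests is at most
\begin{align}
1+2(T+1)\,\frac{\mu}{D}\,\log\frac{8n}{\mu}. \label{eq:competeTests}
\end{align}
\end{theorem}

\begin{Proof}
Let $\hat S$ be any estimator with $\E|S\sd\hat S|\leq D$, and let $R$ be independent of $(S,\hat S)$. Apply \eqref{eq:main} to each realization of $R$ and average. The left side has mean $\rho\bar\Delta(\rho)$, so
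\begin{align}
\rho\bar\Delta(\rho)\leq60\big(I(S;\hat S)+\rho D+1\big). \label{eq:avg}
\end{align}
Together with \eqref{eq:info} and \eqref{eq:delta}, this proves \eqref{eq:compete}. The bound $120D$ follows, using $\Delta(1)=0$ when $\rho=1$. By Lemma~\ref{lem:half} in the Appendix, halving uses at most $1+2\rho\mu\log(8n/\mu)$ expected tests, which gives \eqref{eq:competeTests}.
\end{Proof}

Read in the other direction, \eqref{eq:compete} is a lower bound on $T$ that depends only on the distances. For $0<\epsilon<1$, define the \emph{effective number of infections}
\begin{align}
\mu_\epsilon=\rho(\epsilon\mu)\cdot\mu.
\end{align}
This is the expected number of infected representatives at the smallest sampling rate that achieves relative error $\epsilon$.

\begin{theorem}\label{thm:tests}
Suppose that the edges are independent. For every $0<\epsilon<1$,
\begin{align}
T^*\!\left(\frac{\epsilon\mu}{120}\right)\geq\frac{\epsilon\mu_\epsilon}{120}-1\qquad\text{and}\qquad T^*(\epsilon\mu)\leq1+2\mu_\epsilon\log\frac{8n}{\mu}. \label{eq:char}
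\end{align}
\end{theorem}

\begin{Proof}
Let $\rho=\rho(\epsilon\mu)$, which is positive. If an algorithm achieves $E_f\leq\epsilon\mu/120$ with $T$ expected tests, then \eqref{eq:compete} gives $\epsilon\mu\leq\epsilon\mu/2+60(T+1)/\rho$. This is the first inequality. The proposed algorithm with rate $\rho$ achieves the second, by Lemma~\ref{lem:half}.
\end{Proof}

Neither the logarithm nor the factor $\epsilon$ can be deleted from \eqref{eq:char}. For the logarithm, take the graph with no edges, where $\mu_\epsilon\leq\mu=1$. An algorithm with $E_f\leq1/2$ names patient zero with probability at least $1/2$. By Fano's inequality it needs at least $\frac12\log n-1$ tests.

For the factor $\epsilon$, take the path of Section~\ref{sec:example}, with $\epsilon$ small and fixed and $n$ large. For $1/n\leq\rho\leq1/4$, the gap between an individual and the nearest representative is of order $1/\rho$. Then \eqref{eq:path} gives $\Delta(\rho)=\Theta(1/\rho)$, so $\mu_\epsilon=\Theta(1/\epsilon)$. On the other hand, $S$ is an interval. Divide the path into $O(1/\epsilon)$ blocks of length at most $\epsilon\mu/2$. Two binary searches find the first and last blocks that meet $S$, so $T^*(\epsilon\mu)=O(\log(1/\epsilon))$.

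The proofs of Theorems~\ref{thm:main}--\ref{thm:tests} do not use the distribution of patient zero. They also cover several initial infections that occur independently with arbitrary probabilities. To see this, let patient zero be an additional vertex, joined to each individual with that individual's probability of initial infection.

If we count bits instead of tests, the distances give a characterization at every distortion, with no factor $\epsilon$. Let $\mathcal{R}(D)$ be the minimum of $I(S;\hat S)$ over estimators with $\E|S\sd\hat S|\leq D$, and let
\begin{align}
\Psi(D)=\max_{0\leq x\leq\rho(D)}x\bar\Delta(x).
\end{align}

\begin{theorem}\label{thm:rate}
Suppose that the edges are independent. For every $0\leq D\leq\mu$,
\begin{align}
\mathcal{R}\!\left(\frac{D}{120}\right)\geq\frac{\Psi(D)}{120}-1\qquad\text{and}\qquad\mathcal{R}(D)\leq\big(\Psi(D)\ln n+1\big)\log n+2.
\end{align}
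For $D=0$, both inequalities are bounds on the entropy $H(S)$.
\end{theorem}

\begin{Proof}
Let $x\leq\rho(D)$, so that $D\leq\Delta(x)\leq\bar\Delta(x)$. For an estimator with distortion at most $D/120$, inequality \eqref{eq:avg} gives $x\bar\Delta(x)\leq60(I(S;\hat S)+1)+x\bar\Delta(x)/2$. This proves the first inequality.

For the second, give the individuals independent uniform labels $\tau_v\in[0,1]$, and put $R_x=\{v:\tau_v<x\}$. The sampled algorithm with representatives $R_{\rho(D)}$ has distortion $D$. Its mutual information with $S$ is at most the conditional entropy of $S\cap R_{\rho(D)}$ given the labels. Reveal the representatives in increasing order of their labels, and predict each from its nearest predecessor or the dummy. By the chain rule, individual $v$ contributes at most $h(d(v,R_{\tau_v}))$, where $h$ is the binary entropy function. We have
\begin{align*}
h(r)\leq r\log\frac er\leq r\log n+\frac{\log e}{n},
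\end{align*}
where the second inequality is the tangent line bound at $r=1/n$. Averaging over the labels gives
\begin{align*}
\mathcal{R}(D)\leq\log n\int_0^{\rho(D)}\bar\Delta(x)\,dx+\log e.
\end{align*}
On this range $\bar\Delta(x)\leq\min\{n,\Psi(D)/x\}$, so the integral is at most $1+\Psi(D)\ln n$.
\end{Proof}

\paragraph{Complexity:} The proposed algorithm needs only the distances, and these can be estimated by simulation. By Hoeffding's inequality, $O(\eta^{-2}\log n)$ independent samples of $S$ determine all distances within $\eta$ with high probability. Choosing nearest neighbors from such estimates adds at most $2\eta n$ to $E_f$. The same estimates approximate $\Delta(\rho)$, so the sampling rate can be selected without knowing the optimal algorithm. The design time is polynomial in $n$ and $1/\eta$, and copying takes $O(n)$ time. If an additional $\epsilon n$ false classifications are acceptable, $O(\epsilon^{-2}\log n)$ observed outbreaks can replace knowledge of the edge probabilities.

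\section{Non-Adaptive Sampled Group Testing}\label{sec:non}
The algorithms of \cite{arasli} are non-adaptive. In this section we keep this restriction and compare with adaptive algorithms.

\paragraph{High infection rates:} When $\mu=\Theta(n)$, the natural target is $\epsilon n$ false classifications. Let $m(\epsilon)$ be the smallest size of a set $R$ with $\sum_{v\notin R}d(v,R)\leq\epsilon n$.

\begin{theorem}\label{thm:high}
Suppose that the edges are independent. For every $0<\epsilon<1$,
\begin{align}
T^*(\epsilon n)\leq m(\epsilon)\leq\frac{480}{\epsilon}\left(T^*\!\left(\frac{\epsilon n}{240}\right)+1\right).
\end{align}
The first bound is achieved by $m(\epsilon)$ fixed individual tests.
\end{theorem}

\begin{Proof}
The first inequality follows from \eqref{eq:copy}. For the second, take an algorithm with $T$ expected tests and $E_f\leq D=\epsilon n/240$. The random set $R$ of Theorem~\ref{thm:sample} has $\E|R|\leq240(T+1)/\epsilon$ and $\E\sum_{v\notin R}d(v,R)\leq\epsilon n/2$. Divide each of these two random quantities by its bound and add them. The sum has mean at most 2, so for some realization of $R$ both ratios are at most 2.
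\end{Proof}

Consider a sequence of graphs with independent edges, and numbers $t_n\geq1$. By Theorem~\ref{thm:high}, $O(t_n)$ adaptive tests suffice for every fixed $\epsilon$ if and only if $O(t_n)$ representatives suffice for every fixed $\epsilon$. The same holds with $o(n)$ in place of $O(t_n)$. In this sense, sampling accounts for every order-wise saving at constant infection rates.

\paragraph{Arbitrary infection rates:} In general, $|S|$ may vary over many orders of magnitude, and a single sampling rate may leave too many infected representatives for a fixed test matrix. We therefore run all dyadic rates in parallel and let the decoder choose among them.

\begin{theorem}\label{thm:nonadaptive}
Suppose that the edges are independent, and that some adaptive algorithm achieves $E_f\leq D$ and never uses more than $T$ tests. For every $0<\epsilon<1$, there is a randomized non-adaptive algorithm that decodes by copying from representatives, has $E_f\leq180D+\epsilon\mu$, and uses
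\begin{align}
O\big(\epsilon^{-1}(T+\log n)\log^2n\big)
\end{align}
tests.
\end{theorem}

\begin{Proof}
Let $k=\lceil1440(T+4\log n)/\epsilon\rceil$. If $k\geq n$, test everyone individually. Assume now that $k<n$.

For each level $j=0,\ldots,\lceil\log n\rceil$, draw a sample $R_j$ with rate $2^{-j}$. Form $\lceil5e(k+1)\ln n\rceil$ pools, each containing every member of $R_j$ independently with probability $1/(k+1)$. This uses $O(k\log^2n)$ tests in total. As in the COMP decoder \cite{survey}, let $K_j$ consist of the members of $R_j$ that lie in no negative pool of level $j$. Then $K_j\supseteq S\cap R_j$. Define
\begin{align*}
\mathcal{E}_j=\{k2^{j-2}<|S|<k2^{j+1}\},\qquad\pi_j=\Prob(\mathcal{E}_j).
\end{align*}
The decoder selects the smallest $j$ with $|K_j|\leq k$ and takes $K_j$ as the set of infected representatives. It copies from nearest members of $R_j\cup\{0\}$, using the distances conditioned on $\mathcal{E}_j$ (or any distances if $\pi_j=0$). If no such $j$ exists, it outputs the empty set.

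Call level $j$ \emph{good} if the following statements hold.
\begin{enumerate}
\item[(a)] If $|S\cap R_j|\leq k$, then $K_j=S\cap R_j$.
\item[(b)] If $2^{-j}|S|\leq k/2$, then $|S\cap R_j|\leq k$. If $2^{-j}|S|\geq2k$, then $|S\cap R_j|>k$.
\end{enumerate}
When $|S\cap R_j|\leq k$, a pool clears a given uninfected representative with probability at least $1/(e(k+1))$. Hence (a) fails with probability at most $n^{-4}$. By the Chernoff bound, (b) fails with probability at most $e^{-k/6}\leq n^{-4}$. There are at most $n$ levels, so the event that some level is not good contributes at most $2n^{-2}$ to $E_f$.

Suppose that all levels are good. At the last level $2^{-j}|S|\leq1$, so the decoder selects some level $j$. At this level $|S\cap R_j|\leq|K_j|\leq k$, and therefore $K_j=S\cap R_j$. If $j=0$, there is no error. If $j\geq1$, then (b) gives $|S|<k2^{j+1}$. Level $j-1$ was rejected, so (a) and (b) give $|S|>k2^{j-2}$. Thus $\mathcal{E}_j$ occurs. Let $\Delta_j$ be the function \eqref{eq:delta} for the law conditioned on $\mathcal{E}_j$. Since $R_j$ is independent of $S$,
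\begin{align*}
E_f\leq2n^{-2}+\sum_{j\geq1}\pi_j\Delta_j(2^{-j}).
\end{align*}

The levels with $\pi_j<n^{-3}$ contribute at most $1/n$ in total. For the others, let $\hat S$ be the output of the given adaptive algorithm. It never uses more than $T$ tests, so $I(S;\hat S\mid\mathcal{E}_j)\leq T$. Averaging the conditional form of Theorem~\ref{thm:main} as in \eqref{eq:avg} gives
\begin{align*}
\pi_j\Delta_j(2^{-j})&\leq60\,\E\big[|S\sd\hat S|\one_{\mathcal{E}_j}\big]+60\cdot2^j\pi_j(T+4\log n)\\
&\leq60\,\E\big[|S\sd\hat S|\one_{\mathcal{E}_j}\big]+\frac{240(T+4\log n)}{k}\,\E\big[|S|\one_{\mathcal{E}_j}\big].
\end{align*}
At most three of the events $\mathcal{E}_j$ occur together. Summing over $j$ gives $E_f\leq180D+\epsilon\mu/2+2/n$. Finally, $2/n<2/k\leq\epsilon\mu/2$.
\end{Proof}

\paragraph{Comparison:} The analysis in \cite{arasli} requires nested partitions and optimizes within the family of sampled algorithms. The bounds in \cite{faulty} concern particular graph families and independently infected clusters. The theorems above hold for every matrix of independent edge probabilities, and their benchmark is the best algorithm for that same matrix. The $O(H+\mu)$ bound of \cite{hypergraph} applies to more priors and gives exact recovery, but it is never smaller than $\mu$. For approximate recovery, Theorem~\ref{thm:tests} replaces $\mu$ by $\mu_\epsilon$, which can be bounded while $\mu$ is linear in $n$, and it supplies a converse in terms of the same quantity.

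\section{Conclusions}
We studied group testing when the infected set is the cluster of a patient zero in an arbitrary graph with independent edges. At fixed relative error, the number of tests is determined by the probabilities that pairs of individuals differ in status, up to a logarithmic factor and a constant factor in the error. At constant infection rates the logarithmic factor disappears. Random sampling followed by copying attains these bounds. Thus the sampling idea of Arasli and Ulukus is nearly optimal at fixed relative error on all graphs with independent edges, although it can be exponentially suboptimal for dependent edges.

Two questions remain. The first is to find an efficiently computable quantity that determines the logarithmic factor for a given graph at low infection rates. The second is to characterize the number of tests when the relative error tends to zero, where Theorem~\ref{thm:rate} describes only the number of bits.

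\section{Appendix}
\begin{lemma}\label{lem:cut}
Consider a finite graph whose edges are open independently with arbitrary probabilities. Let $s$ and $t$ be vertices with $\Prob(s\not\leftrightarrow t)>0$. Let $N$ be the minimum, over vertex sets that contain $s$ but not $t$, of the number of open edges leaving the set. Then
\begin{align}
\E N\leq2\ln\frac{1}{\Prob(s\not\leftrightarrow t)}.
\end{align}
\end{lemma}

\begin{Proof}
Let $\mathcal{D}=\{s\not\leftrightarrow t\}$, and let $\xi$ be a configuration with law $\Prob(\cdot\mid\mathcal{D})$. We construct an unconditioned configuration $\omega$ by opening some closed edges of $\xi$, and we show that few of them cross a suitable cut.

\emph{Exploration.} Start with $W=\{s\}$. While there is an unexamined edge $xy$ with $x\in W$ and $y\notin W$, examine the first such edge in a fixed order, and add $y$ to $W$ if it is open in $\xi$. At the end, $W$ is the cluster of $s$ in $\xi$, and the examined edges alone imply $\mathcal{D}$. Given the complete history, the unexamined edges of $\xi$ are therefore independent with their original probabilities.

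Consider a step with history $\mathcal{H}$. Let the next edge $xy$ have original probability $p$, and let $q$ be the probability that it is open in $\xi$ given $\mathcal{H}$. If $p\in\{0,1\}$, then $q=p$, and we omit the step from the sums below. Otherwise, let $h_0$ and $h_1$ be the probabilities of $\mathcal{D}$ under the product law, given $\mathcal{H}$ and given that $xy$ is closed or open, respectively. Then $h_1\leq h_0$ and $h_0>0$. The vertex $x$ is already connected to $s$. Hence opening $xy$ destroys $\mathcal{D}$ exactly when $y$ is connected to $t$, and
\begin{align}
r:=1-\frac{h_1}{h_0}=\Prob(y\leftrightarrow t\text{ in }\xi\mid\mathcal{H},\ xy\text{ closed in }\xi). \label{eq:r}
\end{align}
By Bayes' rule,
\begin{align}
q=\frac{p(1-r)}{1-pr}\leq p,\qquad\text{or equivalently}\qquad r=\frac{p-q}{p(1-q)}. \label{eq:q}
\end{align}

\emph{Coupling.} If the examined edge is closed in $\xi$, \emph{flip} it with probability $(p-q)/(1-q)$, using an independent coin. Let $\omega$ be $\xi$ with the flipped edges opened. Given the history and the earlier coins, the examined edge is open in $\omega$ with probability $p$. The unexamined edges are unchanged. Thus $\omega$ has the original product law.

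Let $W'$ be the cluster of $t$ in $\xi$. It is disjoint from $W$, and every edge leaving it is closed in $\xi$. An edge leaving $W'$ can therefore be open in $\omega$ only if it is a flipped edge $xy$ with $y\in W'$. By \eqref{eq:r}, a step produces such an edge with conditional probability $(p-q)r$. Using \eqref{eq:q},
\begin{align}
\E N(\omega)\leq\E\sum_{\text{steps}}(p-q)r=\E\sum_{\text{steps}}\frac{(p-q)^2}{p(1-q)}. \label{eq:flips}
\end{align}

\emph{Entropy.} Let $\mathrm{kl}(q\|p)$ be the relative entropy between Bernoulli laws, in natural units. For $q\leq p$,
\begin{align}
\mathrm{kl}(q\|p)=\int_q^p\frac{z-q}{z(1-z)}\,dz\geq\frac{(p-q)^2}{2p(1-q)}. \label{eq:kl}
\end{align}
The relative entropy of the law of $\xi$ with respect to the product law is $\ln(1/\Prob(\mathcal{D}))$. Apply the chain rule along the exploration. The unexamined edges contribute nothing, so
\begin{align*}
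\E\sum_{\text{steps}}\mathrm{kl}(q\|p)=\ln\frac{1}{\Prob(\mathcal{D})}.
\end{align*}
Combining this with \eqref{eq:flips} and \eqref{eq:kl} proves the lemma.
\end{Proof}

The next two lemmas are standard, and we include their short proofs.

\begin{lemma}\label{lem:pair}
In a connected graph, any set of an even number of vertices can be paired by edge-disjoint paths.
\end{lemma}

\begin{Proof}
Choose a pairing and connecting paths of minimum total length. Suppose that two paths share an edge $xy$. Name their ends so that the paths run from $a$ to $b$ and from $a'$ to $b'$, both traversing the edge from $x$ to $y$. Joining $a$ to $a'$ through $x$, and $b$ to $b'$ through $y$, reduces the total length. This is a contradiction.
\end{Proof}

\begin{lemma}\label{lem:half}
If $R$ is sampled with rate $\rho$ independently of $S$, then repeated halving identifies $S\cap R$ with at most $1+2\rho\mu\log(8n/\mu)$ expected tests.
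\end{lemma}

\begin{Proof}
Test $R$. Whenever a pool with more than one member is positive, split it as evenly as possible and test both halves. Let $m=|R|$ and $k=|S\cap R|$. If $k=0$, at most one test is used. If $k\geq1$, at most $\min\{2^j,k\}$ pools are split at depth $j$, and none when $2^j\geq m$. The number of split pools is therefore at most $2k+k(\log(m/k)+1)$, and the number of tests is at most $1+2k\log(8m/k)$. The function $k\log(8m/k)$, taken to be zero at $k=0$, is jointly concave in $(k,m)$. Jensen's inequality with $\E k=\rho\mu$ and $\E m=\rho n$ completes the proof.
\end{Proof}

\end{document}
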